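\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\UC}{\mathrm{UC}_b}
\newcommand{\LUC}{\mathrm{LUC}_b}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
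\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title[Comparison and Stationary HJB Equations]{An Elementary Comparison
Principle and Well-Posedness of Stationary Hamilton--Jacobi--Bellman Equations
under Lifted Partial Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Bolli and Fuchs on stationary
Hamilton--Jacobi--Bellman equations for controlled Ornstein--Uhlenbeck processes
in Hilbert spaces. Under their lifted partial smoothing hypothesis, for every
discount rate $\lambda>0$ and every bounded, uniformly continuous, liftable cost,
there is a unique liftable mild solution, and it is given by the resolvent of a
maximally dissipative, in general nonlinear, operator. The original proof obtains
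dissipativity from convex duality and an auxiliary control problem. We obtain it
from one first-order Taylor expansion of the difference of two solutions. The
Hamiltonian has to be Lipschitz continuous, but need no longer be concave.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the stationary Hamilton--Jacobi--Bellman (HJB)
equation
\begin{equation}\label{eq:HJB}
  \lambda v=\cA v+\ell_0+F(\nabla^B v),
\end{equation}
where $\cA$ generates an infinite-dimensional Ornstein--Uhlenbeck (OU) semigroup,
$\nabla^B$ is the gradient along a possibly unbounded control operator $B$, and
$F$ is Lipschitz continuous. The semigroup is assumed to regularize only in the
directions of $B$, and only those functions which depend on the state through a
projection of its free trajectory. Such functions are called liftable. In this
setting, Bolli and Fuchs \cite[Theorem 4.3]{BoFu26} showed that \eqref{eq:HJB} is
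well posed for every $\lambda>0$ when $F$ is concave and $\ell_0$ is bounded,
uniformly continuous, and liftable. Our purpose is to simplify the proof.

Mild solutions of stationary equations in Hilbert spaces have been constructed
from smoothing properties of the transition semigroup in, among others,
\cite{GoRo96,Ce01,Ma07,FeGo17}; see \cite[Chapter 4]{FaGoSw17} for a survey.
Partial smoothing in the form used here, and the lifting to a space of
trajectories, are due to Gozzi and Masiero \cite{GoMa17,GoMa25}. Bolli and Gozzi
\cite{BoGo25} carried these tools over to \eqref{eq:HJB} and solved it by a
contraction argument for large $\lambda$. The usual way from large to arbitrary
$\lambda$ is through dissipativity, see \cite{Ce01} and
\cite[Section 4.6.2.2]{FaGoSw17}. Its difficulty lies in the estimate
\begin{equation}\label{eq:key}
  \lambda\|u-v\|_\infty\le\|f-g\|_\infty
\end{equation}
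for solutions $u,v$ with costs $f,g$, since $u-v$ need neither attain its
supremum nor be twice differentiable.

In \cite[Proposition 4.4 and Lemma 4.5]{BoFu26}, following \cite{FaGoSw17}, this
estimate is proved by approximating $F(\nabla^Bu)$ by
$(N_\delta u-u)/\delta$ with nonexpansive operators $N_\delta$, and then shifting
the resolvent parameter from $\lambda$ to $\lambda+1/\delta$. To construct
$N_\delta$, one represents $F$ by convex duality, sets up a deterministic control
problem, and identifies the generator of its value function by an upper and a
lower estimate. For linear gradient terms, the same scheme with the flow of a
vector field appears in the work of Da Prato \cite{DP03} and Manca \cite{Man07}.

We keep the shift of the resolvent parameter from these works. Our contribution
is the observation that the Hamiltonian does not have to be approximated at all.
If $L$ is a Lipschitz constant of $F$ and $\eps>0$, then Taylor's formula shows
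that $w=u-v$ satisfies
\[
  L|\nabla^Bw|\le\eps+\frac{\sup w-w}{\delta}
\]
for small $\delta>0$, and the shift absorbs the last term exactly. This proves
\eqref{eq:key} in a few lines and for all $\lambda>0$ at once. Existence then
follows from two standard applications of Banach's fixed point theorem. The
dissipative operator is written down explicitly, so that no theory of pseudo
resolvents is needed either. We use no result of \cite{BoFu26} or \cite{BoGo25},
and we derive the required linear estimates from the Cameron--Martin formula.

We remark that concavity plays no role in this argument. Hence Lipschitz
Hamiltonians of differential games, which are excluded in \cite{BoFu26}, are
covered. One word of the original statement has to be corrected: the dissipative
operator is called linear there, which in general it is not, see
Remark~\ref{rem:nonlinear}.

Section~\ref{sec:setup} fixes the notation and recalls the control problem.
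Section~\ref{sec:lifting} contains the hypotheses and the linear estimates. In
Section~\ref{sec:main} we state and prove the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:applications} applies the argument to
measurable costs and to a game for the stochastic heat equation.

\section{Preliminaries and Setup}\label{sec:setup}

Let $H$, $K$, and $\Xi$ be real separable Hilbert spaces, and let $\Hbar$ be a
separable Banach space in which $H$ is densely and continuously embedded. Fix
$B\in\cL(K,\Hbar)$. We write $B_b$ and $\UC$ for the spaces of bounded Borel and
of bounded uniformly continuous real functions on $\Hbar$, both with the norm
$\|\cdot\|_\infty$.

A function $w\colon\Hbar\to\bR$ is \emph{$B$-Fr\'echet differentiable}, with
gradient $\nabla^Bw\colon\Hbar\to K$, if for every $x\in\Hbar$
\begin{equation}\label{eq:taylor}
  w(x+Bk)-w(x)-\ip{\nabla^Bw(x)}{k}=o(|k|)\qquad\text{as }k\to0\text{ in }K.
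\end{equation}
We call $w$ \emph{uniformly $B$-differentiable} if \eqref{eq:taylor} holds
uniformly in $x$. The space $\UC^{1,B}$ consists of the $B$-Fr\'echet
differentiable $w\in\UC$ whose gradient is bounded and uniformly continuous. By
the mean value theorem, its elements are uniformly $B$-differentiable.

A not necessarily linear operator $\cB\colon D(\cB)\subseteq E\to E$ in a Banach
space $E$ is \emph{dissipative} if
\[
  \lambda\|u-v\|\le\|(\lambda-\cB)u-(\lambda-\cB)v\|
  \qquad\text{for all }\lambda>0\text{ and }u,v\in D(\cB).
\]
It is \emph{maximally dissipative} if, in addition, $\lambda-\cB$ is onto for
every $\lambda>0$. In that case it has no proper dissipative extension $\cB'$,
since $1-\cB'$ would be an injective proper extension of a surjective map.

\subsection{Setup of the Control Problem}

Let $A$ generate a strongly continuous semigroup $e^{tA}$ on $H$ which extends to
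a strongly continuous semigroup on $\Hbar$, denoted by the same symbol. Let
$G\in\cL(\Xi,H)$ be such that $Q_t=\int_0^te^{sA}GG^*e^{sA^*}\dd s$ has finite
trace for all $t>0$. Given a cylindrical Wiener process $W$ on $\Xi$, we fix a
jointly measurable version of $W_A(t)=\int_0^te^{(t-s)A}G\dd W(s)$, which has law
$\mathcal N(0,Q_t)$. The OU process and its transition semigroup are
\[
  Z(t;x)=e^{tA}x+W_A(t),\qquad P_t\phi(x)=\bE\,\phi(Z(t;x)),
  \qquad x\in\Hbar,\ \phi\in B_b.
\]

The control problem behind \eqref{eq:HJB} is to minimize
\[
  \bE\int_0^\infty e^{-\lambda s}\big[\ell_0(X(s))+\ell_1(\alpha(s))\big]\dd s,
  \qquad\text{where}\quad \mathrm dX=(AX+B\alpha)\dd s+G\dd W,
\]
over progressively measurable $\alpha$ with values in a nonempty bounded set
$U\subseteq K$. Here $\ell_1$ is bounded and measurable. The corresponding
Hamiltonian $\Hmin(p)=\inf_{\alpha\in U}\{\ip{p}{\alpha}+\ell_1(\alpha)\}$ is
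concave and Lipschitz continuous. From now on, $F\colon K\to\bR$ is any function
such that, for some $L>0$,
\begin{equation}\label{eq:lip}
  |F(p)-F(q)|\le L|p-q|\qquad\text{for all }p,q\in K.
\end{equation}

\section{The Lifting and its Properties}\label{sec:lifting}

This section contains the linear theory. It is essentially known, see
\cite[Section 2]{GoMa25} and \cite[Section 3]{BoFu26}, and we give the proofs to
keep the paper self-contained.

\subsection{Projected Evolutionary Lifting}

Fix a selection operator $\cP\in\cL(H)$. For $\rho>0$, let
$L^2_\rho=L^2((0,\infty),e^{-\rho s}\dd s;H)$.

\begin{hypothesis}\label{hyp:lifting}
For each $s>0$, the operator $\cP e^{sA}$ has an extension
$\overline{\cP e^{sA}}\in\cL(\Hbar,H)$, and $\rho>0$ is such that the
\emph{lifting map} $(\Upsilon x)(s)=\overline{\cP e^{sA}}x$ belongs to
$\cL(\Hbar,L^2_\rho)$.
\end{hypothesis}

This holds under the assumption of \cite{BoFu26} that
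$\|\overline{\cP e^{sA}}\|\le e^{\omega s}s^{-\eta}$ with $\eta\in[0,1/2)$, for
any $\rho>\max\{2\omega,0\}$. By density,
$\overline{\cP e^{sA}}e^{tA}=\overline{\cP e^{(s+t)A}}$. Hence the paths
$\Upsilon x$ are continuous, and $\Upsilon e^{tA}=S_t\Upsilon$, where
$S_t\in\cL(L^2_\rho)$ is the left shift by $t$.

\begin{definition}
The space $\cS$ of \emph{liftable functions} consists of all
$\phi=\hat\phi\circ\Upsilon$ with $\hat\phi\colon L^2_\rho\to\bR$ bounded and
Borel. We set $\LUC=\UC\cap\cS$ and $\LUC^{1,B}=\UC^{1,B}\cap\cS$.
\end{definition}

In \cite{BoFu26}, $\hat\phi$ is defined on the range of $\Upsilon$, with the
topology of locally uniform convergence. This gives the same class, because for
either topology the Borel $\sigma$-algebra of the range is generated by the point
evaluations.

Equivalently, $\cS$ is the space of bounded functions that are measurable for the
$\sigma$-algebra $\cG$ generated by $\Upsilon$. In particular, $\cS$ and $\LUC$
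are Banach spaces. As $\Upsilon$ is linear, $\cG$ is invariant under
translations. So if $v\in\cS$ has a bounded $B$-gradient, each
$\ip{\nabla^Bv}{k}$ is a pointwise limit of $\cG$-measurable difference
quotients. Since $K$ is separable and $F$ is Lipschitz, it follows that
\begin{equation}\label{eq:F}
  F(\nabla^Bv)\in\cS\quad\text{for such }v,\qquad\text{and}\qquad
  F(\nabla^Bv)\in\LUC\quad\text{for }v\in\LUC^{1,B}.
\end{equation}

\subsection{Partial Smoothing}

Let $\Sigma_t=\Upsilon Q_t(\Upsilon|_H)^*$ be the covariance of $\Upsilon W_A(t)$,
and let $\Sigma_t^{-1/2}$ be the pseudo-inverse of its square root. The next
assumption is \cite[Hypothesis 3.11]{BoFu26}.

\begin{hypothesis}\label{hyp:smoothing}
There are $\kappa_0>0$ and $\gamma\in(0,1)$ such that, for all $t>0$, we have
$\operatorname{Im}(\Upsilon e^{tA}B)\subseteq\operatorname{Im}\Sigma_t^{1/2}$ and
$\Lambda(t)\coloneqq\Sigma_t^{-1/2}\Upsilon e^{tA}B$ satisfies
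\[
  \|\Lambda(t)\|_{\cL(K,L^2_\rho)}\le\kappa(t)\coloneqq\kappa_0(1\vee t^{-\gamma}).
\]
\end{hypothesis}

Hypotheses~\ref{hyp:lifting} and~\ref{hyp:smoothing} are in force for the rest of
this section.

\begin{lemma}\label{lem:smoothing}
Let $\phi\in\cS$ and $t>0$. Then $P_t\phi$ is $B$-Fr\'echet differentiable and
$\|\nabla^BP_t\phi\|_\infty\le\kappa(t)\|\phi\|_\infty$. Moreover, for
$x,y\in\Hbar$ and $k\in K$,
\begin{align}
  |P_t\phi(x+Bk)-P_t\phi(x)-\ip{\nabla^BP_t\phi(x)}{k}|
    &\le2\|\phi\|_\infty\,\kappa(t)|k|\min\{1,\kappa(t)|k|\},
    \label{eq:remainder}\\
  |\nabla^BP_t\phi(x)-\nabla^BP_t\phi(y)|
    &\le\kappa(t)\,\theta_\phi\big(\|e^{tA}\|_{\cL(\Hbar)}|x-y|\big),
    \label{eq:modulus}
\end{align}
where $\theta_\phi(r)=\sup\{|\phi(z)-\phi(z')|:|z-z'|\le r\}$.
\end{lemma}

\begin{proof}
We use the Cameron--Martin formula \cite[Section 2.3]{DPZa14}: if $Y$ has law
$\mathcal N(0,\Sigma)$ on a separable Hilbert space, there is a linear map
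$a\mapsto\xi_a$ from $(\ker\Sigma)^\perp$ to real random variables such that
$\xi_a$ has law $\mathcal N(0,|a|^2)$ and
$\bE\,\psi(Y+\Sigma^{1/2}a)=\bE[\psi(Y)e^{\xi_a-|a|^2/2}]$ for all bounded Borel
$\psi$.

Take $Y=\Upsilon W_A(t)$ and $a=\Lambda(t)k$. Since
$\Upsilon Z(t;x+Bk)=\Upsilon e^{tA}x+Y+\Sigma_t^{1/2}a$, we get
\[
  P_t\phi(x+Bk)=\bE\big[\phi(Z(t;x))\,e^{\xi_a-|a|^2/2}\big].
\]
For $|a|\le1$, we have
$\bE(e^{\xi_a-|a|^2/2}-1-\xi_a)^2=e^{|a|^2}-1-|a|^2\le|a|^4$. Thus $P_t\phi$ is
$B$-Fr\'echet differentiable with
\[
  \ip{\nabla^BP_t\phi(x)}{k}=\bE\big[\phi(Z(t;x))\,\xi_{\Lambda(t)k}\big],
\]
and \eqref{eq:remainder} holds if $\kappa(t)|k|\le1$. As
$\bE|\xi_{\Lambda(t)k}|\le\kappa(t)|k|$, this formula gives the gradient bound
and \eqref{eq:modulus}. The gradient bound and the mean value theorem give
\eqref{eq:remainder} if $\kappa(t)|k|>1$.
\end{proof}

\subsection{The Resolvent Operator}

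For $\lambda>0$ and $h\in B_b$, let
$T_\lambda h(x)=\int_0^\infty e^{-\lambda t}P_th(x)\dd t$. Clearly,
\begin{equation}\label{eq:markov}
  \lambda\sup T_\lambda h\le\sup h.
\end{equation}
The semigroup law and Fubini's theorem give
$T_\lambda=T_\mu+(\mu-\lambda)T_\mu T_\lambda$. Using this identity also with
$\lambda$ and $\mu$ exchanged, we obtain, for $w,h\in B_b$ and $\lambda,\mu>0$,
\begin{equation}\label{eq:shift}
  w=T_\lambda h\quad\Longleftrightarrow\quad w=T_\mu[h+(\mu-\lambda)w].
\end{equation}
Set $c_\lambda=\int_0^\infty e^{-\lambda t}\kappa(t)\dd t$. This number is finite
and tends to $0$ as $\lambda\to\infty$.

\begin{proposition}\label{prop:resolvent}
Let $\lambda>0$ and $\phi\in\cS$. Then $T_\lambda\phi$ belongs to $\cS$, is
uniformly $B$-differentiable, and satisfies
$\|\nabla^BT_\lambda\phi\|_\infty\le c_\lambda\|\phi\|_\infty$. If
$\phi\in\LUC$, then $T_\lambda\phi\in\LUC^{1,B}$.
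\end{proposition}

\begin{proof}
The map $(t,x)\mapsto\Upsilon e^{tA}x=S_t\Upsilon x$ is continuous in $t$ and
$\cG$-measurable in $x$, hence jointly measurable. Fubini's theorem, applied to
$\hat\phi(S_t\Upsilon x+\Upsilon W_A(t))$, shows that $T_\lambda\phi\in\cS$.

Now integrate \eqref{eq:remainder} against $e^{-\lambda t}\dd t$. The resulting
bound does not depend on $x$ and is $o(|k|)$ by dominated convergence. So
$T_\lambda\phi$ is uniformly $B$-differentiable, and its gradient
$\int_0^\infty e^{-\lambda t}\nabla^BP_t\phi(x)\dd t$ is bounded by
$c_\lambda\|\phi\|_\infty$.

Finally, for $|x-y|\le r$, the definition of $P_t$ and \eqref{eq:modulus} give
\begin{multline*}
  |T_\lambda\phi(x)-T_\lambda\phi(y)|
  +|\nabla^BT_\lambda\phi(x)-\nabla^BT_\lambda\phi(y)|\\
  \le\int_0^\infty e^{-\lambda t}(1+\kappa(t))\,
  \theta_\phi\big(\|e^{tA}\|_{\cL(\Hbar)}\,r\big)\dd t.
\end{multline*}
If $\phi\in\UC$, this tends to $0$ with $r$ by dominated convergence, as
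$\theta_\phi\le2\|\phi\|_\infty$.
\end{proof}

As usual, we define the generator of $P_t$ in $\LUC$ through its resolvent. For
$h\in\LUC$ we have $\mu T_\mu h\to h$ pointwise as $\mu\to\infty$, because
$Z(t;x)\to x$ in probability as $t\downarrow0$. If $T_\lambda h=0$, then
$T_\mu h=0$ for all $\mu$ by \eqref{eq:shift}, and so $h=0$. Thus $T_\lambda$ is
injective on $\LUC$, and we may set
\begin{equation}\label{eq:generator}
  D(\cA)=T_\lambda(\LUC)\subseteq\LUC^{1,B},\qquad
  \cA T_\lambda h=\lambda T_\lambda h-h\quad\text{for }h\in\LUC.
\end{equation}
By \eqref{eq:shift}, neither $D(\cA)$ nor $\cA$ depends on $\lambda$.

\section{Main Results}\label{sec:main}

\begin{definition}
Let $\lambda>0$ and $\ell_0\in B_b$. A \emph{mild solution} of \eqref{eq:HJB},
with discount rate $\lambda$ and cost $\ell_0$, is a $B$-Fr\'echet differentiable
function $v\in B_b$ with bounded gradient such that
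\begin{equation}\label{eq:mild}
  v=T_\lambda\big[\ell_0+F(\nabla^Bv)\big].
\end{equation}
\end{definition}

For $v\in\UC^{1,B}$, this is the notion of \cite[Definition 4.1]{BoFu26}.

\begin{theorem}\label{thm:main}
Let Hypotheses~\ref{hyp:lifting} and~\ref{hyp:smoothing} hold, and let $F$
satisfy \eqref{eq:lip}.
\begin{enumerate}[(i)]
\item For every $\lambda>0$ and $\ell_0\in\LUC$, equation \eqref{eq:HJB} has a
mild solution $R(\lambda)(\ell_0)\in\LUC^{1,B}$. There is no other mild solution
in $\cS$ or in $\UC^{1,B}$.
\item There is exactly one operator
$\cB\colon D(\cB)\subseteq\LUC^{1,B}\to\LUC$ with
$R(\lambda)=(\lambda-\cB)^{-1}$ for all $\lambda>0$. It is maximally dissipative
in $\LUC$ and is given by
\begin{equation}\label{eq:B}
  D(\cB)=D(\cA),\qquad\cB v=\cA v+F(\nabla^Bv).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:nonlinear}
The case $F=\Hmin$ gives \cite[Theorem 4.3]{BoFu26}, except that $\cB$ is
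described there as linear. This word has to be dropped. Indeed, let
$H=\Hbar=K=\Xi=\bR$, $A=0$, and $B=G=\cP=1$, so that both hypotheses hold with
$\|\Lambda(t)\|=t^{-1/2}$. For $U=[-1,1]$ and $\ell_1=0$, we have
$\Hmin(p)=-|p|$. Then $\sin=T_{1/2}\sin\in D(\cB)$, and
$\cB(\sin)+\cB(-\sin)=-2|{\cos}|\ne0$.
\end{remark}

The proof of Theorem~\ref{thm:main} is given in Section~\ref{sec:proof}. It rests
on the following lemma.

\subsection{A Comparison Principle}

\begin{lemma}\label{lem:comparison}
Let $F$ satisfy \eqref{eq:lip}. Let $u$ and $v$ be uniformly $B$-differentiable
mild solutions with the same discount rate $\lambda>0$ and with costs
$f,g\in B_b$, respectively. Then
\[
  \lambda\sup(u-v)\le\sup(f-g).
\]
In particular, $\lambda\|u-v\|_\infty\le\|f-g\|_\infty$.
\end{lemma}

\begin{proof}
Put $w=u-v$, $m=\sup w$, and $c=\sup(f-g)$. Then $w=T_\lambda h$, where
\[
  h=f-g+F(\nabla^Bu)-F(\nabla^Bv)\le c+L|\nabla^Bw|.
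\]
Let $\eps>0$. As $w$ is uniformly $B$-differentiable, there is $\delta>0$ such
that
\[
  m\ge w(x+\delta Bk)\ge w(x)+\delta\ip{\nabla^Bw(x)}{k}-\delta\eps
  \qquad\text{for all }x\in\Hbar\text{ and }|k|\le L.
\]
Maximizing over $k$ gives $L|\nabla^Bw|\le\eps+(m-w)/\delta$, and therefore
$h+w/\delta\le c+\eps+m/\delta$. By \eqref{eq:shift}, we have
$w=T_{\lambda+1/\delta}[h+w/\delta]$, so \eqref{eq:markov} yields
\[
  \Big(\lambda+\frac1\delta\Big)m\le c+\eps+\frac m\delta.
\]
Thus $\lambda m\le c+\eps$, and we let $\eps\downarrow0$. Exchanging $u$ and $v$
gives the norm estimate.
\end{proof}

The bound on $|\nabla^Bw|$ is the familiar Taylor argument behind the inequalities
of Landau and Glaeser, applied to the nonnegative function $m-w$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Step~2 below is a form of the contraction argument of \cite{BoGo25}. Step~3 is the
classical way of passing from one resolvent parameter to another, cf.\
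\cite[Section 3.1]{Ba10}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda>0$, and choose $\mu>\lambda$ with $Lc_\mu<1$.

\smallskip\noindent\textbf{Step 1: Uniqueness.}
A mild solution in $\cS$ is uniformly $B$-differentiable by \eqref{eq:F} and
Proposition~\ref{prop:resolvent}, and so is every element of $\UC^{1,B}$. By
Lemma~\ref{lem:comparison}, there is at most one mild solution in
$\cS\cup\UC^{1,B}$ for any given discount rate and cost.

\smallskip\noindent\textbf{Step 2: Existence for the rate $\mu$.}
Let $f\in\LUC$. By Proposition~\ref{prop:resolvent} and \eqref{eq:F}, the map
\[
  h\mapsto f+F(\nabla^BT_\mu h)
\]
sends $\LUC$ into itself and has Lipschitz constant at most $Lc_\mu<1$. If $h$ is
its fixed point, then $R(\mu)(f)\coloneqq T_\mu h\in\LUC^{1,B}$ is a mild solution
with rate $\mu$ and cost $f$.

\smallskip\noindent\textbf{Step 3: Existence for the rate $\lambda$.}
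By Lemma~\ref{lem:comparison}, the map
\[
  v\mapsto R(\mu)\big(\ell_0+(\mu-\lambda)v\big)
\]
of $\LUC$ into itself has Lipschitz constant at most $(\mu-\lambda)/\mu<1$. Its
fixed point $v$ lies in $\LUC^{1,B}$ and satisfies
$v=T_\mu[\ell_0+F(\nabla^Bv)+(\mu-\lambda)v]$. By \eqref{eq:shift}, this is
\eqref{eq:mild}, and (i) is proved.

\smallskip\noindent\textbf{Step 4: The operator.}
Define $\cB$ by \eqref{eq:B}; it takes values in $\LUC$ by \eqref{eq:F}. In view
of \eqref{eq:generator}, for $v\in\LUC^{1,B}$ and $\ell_0\in\LUC$, equation
\eqref{eq:mild} says precisely that $v\in D(\cB)$ and $(\lambda-\cB)v=\ell_0$. So,
by (i), the map $\lambda-\cB\colon D(\cB)\to\LUC$ is bijective with inverse
$R(\lambda)$ for every $\lambda>0$. Dissipativity is then the norm estimate of
Lemma~\ref{lem:comparison}. Finally, the identity $R(\lambda)=(\lambda-\cB)^{-1}$,
even for a single $\lambda$, determines $\cB$ as $\lambda-R(\lambda)^{-1}$ on the
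range of $R(\lambda)$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Measurable Running Costs}

Existence and uniqueness do not depend on the continuity of the cost.

\begin{corollary}\label{cor:measurable}
Under the assumptions of Theorem~\ref{thm:main}, for every $\lambda>0$ and
$\ell_0\in\cS$, equation \eqref{eq:HJB} has exactly one mild solution in $\cS$.
\end{corollary}

\begin{proof}
Uniqueness is Step~1 above. For existence, repeat Steps~2 and~3 with $\cS$ in
place of $\LUC$ and $T_\mu(\cS)$ in place of $\LUC^{1,B}$. By
Proposition~\ref{prop:resolvent}, the elements of $T_\mu(\cS)$ lie in $\cS$ and
are uniformly $B$-differentiable with bounded gradient, so \eqref{eq:F} and
Lemma~\ref{lem:comparison} apply to them.
\end{proof}

\subsection{A Boundary Game for the Stochastic Heat Equation}

We take the spaces and operators of \cite[Section 5.2]{BoFu26}. Thus
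$\mathcal O\subset\bR^d$ is a bounded smooth domain, $A$ is the Dirichlet Laplacian
on $H=\Xi=L^2(\mathcal O)$, $K=L^2(\partial\mathcal O)$, $\Hbar$ is the dual of
$D((-A)^{3/4+\eps})$ for a small $\eps>0$, and $B\in\cL(K,\Hbar)$ is the Dirichlet
boundary control operator. Let $G=(-A)^{-\beta}$ with $\beta\ge0$ and
$2\beta+1>d/2$, so that $Q_t$ has finite trace. We restrict ourselves to the case
where $\cP$ is the orthogonal projection onto the span of finitely many
eigenfunctions of $A$.

Then $\cP$ extends to $\Hbar$ and commutes with $e^{tA}$, so
Hypothesis~\ref{hyp:lifting} holds with $(\Upsilon x)(s)=e^{sA}\cP x$ and any
$\rho>0$. Define $J_t\colon L^2(0,t;H)\to L^2_\rho$ and, for $k\in K$, a function
$z_k\in L^2(0,t;H)$ by
\[
  J_tz=\Upsilon\int_0^te^{(t-s)A}Gz(s)\dd s,\qquad
  z_k(s)=\frac1t(-A)^\beta e^{sA}\cP Bk.
\]
We have $J_tz_k=\Upsilon e^{tA}Bk$ and $\|z_k\|_{L^2}\le Ct^{-1/2}|k|$, with $C$
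independent of $t$ and $k$. Since $J_tJ_t^*=\Sigma_t$, the polar decomposition
gives $J_t=\Sigma_t^{1/2}V_t$ with $\|V_t\|\le1$. Hence
Hypothesis~\ref{hyp:smoothing} holds with $\gamma=1/2$.

Now let two players act on the boundary, with controls in nonempty bounded sets
$U_1,U_2\subseteq K$ and a bounded cost $\ell_1\colon U_1\times U_2\to\bR$. The
Isaacs Hamiltonian
\[
  F(p)=\inf_{\alpha_1\in U_1}\sup_{\alpha_2\in U_2}
  \big\{\ip{p}{\alpha_1+\alpha_2}+\ell_1(\alpha_1,\alpha_2)\big\}
\]
satisfies \eqref{eq:lip} but need not be concave. Every bounded Borel function
$\ell_0$ of $\cP x$ is liftable, because
$\cP x=\lim_{s\downarrow0}(\Upsilon x)(s)$. By Corollary~\ref{cor:measurable}, for
such $\ell_0$ and every $\lambda>0$, the Isaacs equation \eqref{eq:HJB} has exactly
one liftable mild solution. We do not address its identification with the value of
the game.

\end{document}
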